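# A Simple Algorithm for Fully-Dynamic $k$-center with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the fully-dynamic $k$-center problem with $z$ outliers in general metric spaces. Huang et al. (2026) showed that a constant approximation discarding $(1+\epsilon)z$ points is possible with $\tilde O(k^2/\epsilon^4)$ update and query time, regardless of the aspect ratio. We give a short proof of their theorem whose only outside tool is Hoeffding's inequality. Our algorithm keeps one kind of sampled layer and rebuilds layer $j$ every $2^j$ updates. A query samples the $O(z)$ points of the lowest layers uniformly and runs the classical greedy algorithm on one weighted summary. The proof gives approximation ratio 24 and lowers the amortized update time to $O(k\log^2 n)$.

## 1. Introduction

Clustering with outliers is a basic task in the analysis of noisy data. The $(k,z)$-center problem (Charikar et al., 2001) asks for $k$ balls of the smallest common radius that cover all but $z$ of the input points. In its fully-dynamic version, points arrive and leave, and a set of centers may be requested at any time.

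For general metrics, Chan et al. (2022) obtained a $(14+\epsilon)$-approximation that discards $(1+\epsilon)z$ points, and Biabani et al. (2024) improved the ratio to $4+\epsilon$. Both algorithms keep a structure for each guess of the optimal radius. Their update times therefore grow with $\log\Delta$, where the aspect ratio $\Delta$ is the largest pairwise distance divided by the smallest.

Another line of work avoids guessing through the successive sampling of Mettu & Plaxton (2004): draw a sample, set aside the points nearest to it, and repeat on the rest. Chen et al. (2018) handled outliers in the static setting by stopping when $O(z)$ points remain. For clustering without outliers, Bhattacharya et al. (2023) made the layers dynamic by rebuilding them lazily. Bhattacharya et al. (2025) analyzed that structure for $k$-center, and Grilnberger & Skarlatos (2026) obtained worst-case bounds against an adaptive adversary.

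Huang et al. (2026) used such layers to remove $\Delta$ from the fully-dynamic $(k,z)$-center problem. Theirs is the only earlier proof of this result that we know. It maintains three types of layers, update counters, a set of candidate outliers, and a transition sample kept uniform by Bernoulli trials. A query examines $O(1/\epsilon)$ summaries, applying both a grid of radii and a merging procedure to each. The analysis also imports lemmas from Chen et al. (2018), Li & Guo (2018), and Bhattacharya et al. (2023).

### 1.1. Our Contributions

We prove the main theorem of Huang et al. (2026, Theorem 1.1) in the following stronger form. Here $n$ is the current number of points, $L^*$ is the current optimal radius with $z$ outliers, and $\tilde O$ hides factors polylogarithmic in $n$.

**Theorem 1.1.** *Let $k\ge1$ and $z\ge0$ be integers, and let $0<\epsilon\le1$. The fully-dynamic $(k,z)$-center problem has a randomized algorithm with amortized update time $O(k\log^2 n)$ and query time*
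$$O(k^2\log^5 n+k^2\epsilon^{-4}\log^3 n)=\tilde O(k^2/\epsilon^4).$$
*A query returns at most $k$ current points as centers. At any fixed time, with probability at least $7/8$, all but at most $(1+\epsilon)z$ current points lie within $24L^*$ of these centers.*

The time bounds hold on every execution, and no bound on $n$ or on the distances is needed in advance. Updates never use $z$ or $\epsilon$, so both can be supplied with the query.

*Table 1.* Results for general metrics with $(1+\epsilon)z$ points discarded. Earlier bounds are as listed by Huang et al. (2026).

| Update Time | Query Time | Approximation | Ref |
|---|---|---|---|
| $O(\epsilon^{-3}k^2\log\Delta)$ | $O(\epsilon^{-3}k^2\log^2k\log\log\Delta)$ | $14+\epsilon$ | Chan et al. (2022) |
| $O(\epsilon^{-3}k^6\log k\log\Delta)$ | $O(k)$ | $4+\epsilon$ | Biabani et al. (2024) |
| $\tilde O(k^2/\epsilon^4)$ | $\tilde O(k^2/\epsilon^4)$ | $O(1)$ | Huang et al. (2026) |
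| $O(k\log^2n)$ | $\tilde O(k^2/\epsilon^4)$ | $24$ | This paper |

We keep the lazily rebuilt layers of the works above. The simplification comes from three changes.

- **The last $O(z)$ points are sampled at query time.** An error of $\epsilon z$ is an $\Omega(\epsilon)$ fraction of these points, so a uniform sample counts their outliers accurately enough. This removes the transition layer, its Bernoulli maintenance, the residual layers, and the sequence of summaries.

- **Layers follow a fixed schedule.** Every $2^j$ updates, layer $j$ is rebuilt and passes down its $3\cdot2^j$ farthest points. One third of them allows for later deletions, one third allows for outliers, and the last third bounds the layer's radius. No per-layer counters or comparisons of old and new optimal covering radii are needed.

- **The greedy step is analyzed through diameters.** The radius it needs is then a distance between two points of the summary. One binary search replaces the grid of radii and the merging procedure.

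The individual tools are known. Uniform sampling for clustering with outliers appears in Charikar et al. (2003) and Ding et al. (2019). Wang et al. (2021) combine a summary of suspected inliers with a uniform sample of suspected outliers. The schedule is the binary counter of Bentley & Saxe (1980), and Lemma 3.1 is a standard $\epsilon$-net argument (Haussler & Welzl, 1987). The greedy algorithm is due to Charikar et al. (2001); we use the weighted variant found in Li & Guo (2018) and Huang et al. (2026). Our contribution is a combination of these tools with a short analysis, which we give in full.

## 2. Preliminaries

Points come from a fixed metric space whose distance $\delta$ can be evaluated in $O(1)$ time. Write $\delta(x,C)=\min_{c\in C}\delta(x,c)$ and $B(x,U,r)=\{y\in U:\delta(x,y)\le r\}$. The empty set has diameter 0. For weighted points, $w(A)$ is the total weight of $A$. In time and size bounds, $\log n$ stands for $\log_2(n+2)$.

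**Definition 2.1.** The optimal radius $L^*$ of an instance $(P,k,z)$ is the least $r\ge0$ such that at most $k$ balls of radius $r$, centered in $P$, cover all but at most $z$ points of $P$.

An optimal solution partitions $P$ into a set $\mathcal Z^*$ of at most $z$ outliers and clusters $P_1^*,\dots,P_k^*$, possibly empty. Each cluster has diameter at most $2L^*$.

We use the following form of Hoeffding's inequality (Hoeffding, 1963). The average of $m$ independent $\{0,1\}$-valued variables differs from its expectation by more than $\gamma$ with probability at most $2e^{-2m\gamma^2}$.

**The Fully-Dynamic $(k,z)$-center Problem.** Update $t=1,2,\dots$ inserts or deletes one point, producing the set $P_t$. We take $P_0=\emptyset$ and load any initial dataset by insertions. A deletion supplies a pointer to its point; otherwise a search tree adds $O(\log n)$ time. A query asks for centers, and the discarded points are those farthest from them. Updates may depend on the answers to earlier queries.

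**Roadmap.** Section 3.1 gives two static routines, and Section 3.2 assembles them into the dynamic algorithm. Appendices A and B contain the respective proofs.

## 3. An Aspect Ratio Independent Algorithm for Fully-Dynamic $(k,z)$-center

The plan is to partition the current points into $\tilde O(k)$ groups of diameter at most $4L^*$ and a residue of $O(z)$ points. Such a partition is all that a query needs.

### 3.1. The Static Algorithm

The first routine builds one layer. Ties are broken arbitrarily throughout.

---

**Algorithm 1** Peel$(U,j)$

**Output:** A partition of $U$ into groups and a set $F$ of points passed down.

1. If $|U|\le3\cdot2^j$, return no groups and $F=U$.
2. Form $S$ by drawing $s_j=16k(j+4)$ independent uniform points of $U$.
3. Let $F$ be the $3\cdot2^j$ points of $U$ farthest from $S$.
4. Split $U\setminus F$ into at most $s_j$ groups according to the nearest point of $S$. Return these groups and $F$.

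---

A ball $B(x,U,r)$ with $x\in U$ is *heavy* if it has at least $2^j/k$ points. The call is *good* if it stops at step 1 or if $S$ meets every heavy ball.

**Lemma 3.1.** *If $|U|\le8\cdot2^j$, then Peel$(U,j)$ takes $O(2^js_j)$ time and is good with probability at least $1-2^{-j-5}$.*

The second routine turns a partition into centers.

---

**Algorithm 2** Center-Selection

**Input:** A partition of a set $P$ of $n\ge1$ points into $g$ groups and a residue $R$; parameters $k,z,\epsilon$.

1. Set $m=\lceil128\epsilon^{-2}\ln(64n^k)\rceil$.
2. Form $Q$ by taking any one point from each nonempty group as its *representative*, weighted by the size of the group.
3. If $|R|\le m$, add all of $R$ to $Q$ with unit weights. Otherwise add $m$ independent uniform points of $R$, each draw contributing weight $|R|/m$.
4. Sort the distinct values $\delta(p,q)$ for $p,q\in Q$, including 0. By binary search, find a value $r$ at which Greedy succeeds and whose predecessor, if there is one, fails. Return the centers of Greedy$(r)$.

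**Greedy$(r)$:** Start with $W=Q$. In each of $k$ rounds, choose a center $c\in Q$ maximizing $w(B(c,W,r))$, and remove $B(c,W,2r)$ from $W$. The run *succeeds* if finally $w(W)\le(1+\epsilon/2)z$.

---

The search does not require success to be monotone in $r$. The largest value succeeds, since its first round empties $W$. We treat the position before the first value as failing, and bisect between a failing position and a succeeding one until they are adjacent.

**Theorem 3.2.** *Suppose that every group has diameter at most $4L^*$ and that $|R|\le\max\{8z,4\}$. With probability at least $15/16$, at most $(1+\epsilon)z$ points of $P$ are farther than $24L^*$ from the output of Algorithm 2. On every input, step 4 takes $O((g+m)^2\log n)$ time.*

### 3.2. The Dynamic Algorithm

The data structure consists of a *buffer* and *layers* $0,1,2,\dots$, all initially empty. A layer is a list of groups, and each current point lies either in the buffer or in exactly one group. Let $\mathcal U_j$ be the set of points in the buffer or in layers $0,\dots,j-1$.

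The buffer and the groups are arrays, and each point records its location. A point is removed in $O(1)$ time by moving the last entry of its array into its place.

---

**Algorithm 3** DynamicClustering

**Handling the Insertion:** Add the point to the buffer, then rebuild.

**Handling the Deletion:** Remove the point from its array, then rebuild.

**The Rebuild Procedure:** At update $t$, let $h$ be the largest integer such that $2^h$ divides $t$.

1. Move the points of the buffer and of layers $0,\dots,h$ into a set $U$, discarding the groups of these layers.
2. For $j=h,h-1,\dots,0$: call Peel$(U,j)$, store its groups as layer $j$, and replace $U$ by the returned set $F$.
3. Make $U$ the buffer.

**Handling the Query:** If there are no points, return $\emptyset$. Otherwise let $\ell\ge0$ be the least integer with $2^\ell>z$. Run Algorithm 2 on the groups of the layers $j\ge\ell$, with residue $R=\mathcal U_\ell$.

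---

Layer $j$ is thus rebuilt exactly at the multiples of $2^j$. This schedule controls the sizes, the diameters, and the running time.

**Invariant 3.3.** *After each update, $|\mathcal U_j|\le4\cdot2^j$ for all $j$. Every call Peel$(U,j)$ has $|U|\le8\cdot2^j$.*

**Lemma 3.4.** *Fix a time $t$, and let $L^*$ be the optimal radius of $(P_t,k,z)$. With probability at least $15/16$, every group in every layer $j$ with $2^j>z$ has diameter at most $4L^*$.*

**Lemma 3.5.** *At any time, only layers with $2^j<n$ have groups, and there are $O(k\log^2n)$ groups in total. The first $T$ updates take $O\big(\sum_{t\le T}k\log^2|P_t|\big)$ time.*

Together with Theorem 3.2, these statements give Theorem 1.1 (see Appendix B.3).

## 4. Conclusions and Discussions

**Conclusions.** Successive sampling on a fixed schedule, followed by one uniform sample at query time, solves the fully-dynamic $(k,z)$-center problem with $(1+\epsilon)z$ outliers and no dependence on $\Delta$. Outliers need no special treatment during updates.

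**Discussion of Limitations.** The update bound is amortized, and the success probability is per query. The ratio 24 is larger than those of the $\Delta$-dependent algorithms in Table 1. We do not revisit the two further results of Huang et al. (2026), their speedup for large optimal clusters and their lower bound.

## A. The Static $(k,z)$-center Algorithm

### A.1. The Peeling Stage

*Proof of Lemma 3.1.* Assume that the call passes step 1. Computing the distances to $S$ takes $O(2^js_j)$ time, which also covers sorting $U$ by distance.

The heavy balls around a point $x\in U$ are nested, so it suffices that $S$ meet the smallest one for each $x$. A draw lands in this ball with probability at least $(2^j/k)/|U|\ge1/(8k)$. By a union bound over $x$, the call fails to be good with probability at most
$$|U|\,e^{-s_j/(8k)}\le2^{j+3}e^{-2(j+4)}\le2^{-j-5}.\qquad\square$$

### A.2. The Center-Selection Stage

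**Lemma A.1.** *If $A_1,\dots,A_k\subseteq Q$ each have diameter at most $r$, then Greedy$(r)$ ends with $w(W)\le w(Q\setminus\bigcup_iA_i)$.*

*Proof.* List the sets $A_1,\dots,A_k$, and let $\Phi$ be the weight of the points of $W$ that lie in no listed set. We cross off one set per round without increasing $\Phi$. This suffices, since $\Phi$ starts at $w(Q\setminus\bigcup_iA_i)$ and ends at $w(W)$.

Consider a round with center $c$, and let $B=B(c,W,r)$.

- If $B$ meets a listed set $A$, then the round removes all of $A\cap W$. Crossing off $A$ therefore adds nothing to $\Phi$.
- Otherwise, the removal lowers $\Phi$ by at least $w(B)$. Cross off any listed set $A$, which raises $\Phi$ by at most $w(A\cap W)$. The set $A$ is empty or lies within distance $r$ of one of its points, so the choice of $c$ gives $w(A\cap W)\le w(B)$. $\square$

*Proof of Theorem 3.2.* **Accuracy of the sample.** For $Y\subseteq P$, put $\hat w(Y)=w(Q\cap R\cap Y)$. For $C\subseteq P$ with $1\le|C|\le k$, put $Y_C=\{x\in P:\delta(x,C)>24L^*\}$. We claim that with probability at least $15/16$,
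$$\big|\hat w(Y)-|R\cap Y|\big|\le\epsilon z/2\qquad\text{for }Y=\mathcal Z^*\text{ and for every }Y=Y_C.\tag{1}$$

If $|R|\le m$, the error is zero. Otherwise $|R|>4$, so $|R|\le8z$. A set $Y$ can then violate (1) only if the fraction of draws in $Y$ differs from its expectation by more than $\epsilon/16$. By Hoeffding's inequality, this has probability at most $2e^{-m\epsilon^2/128}\le1/(32n^k)$. There are at most $n^k+1\le2n^k$ sets to consider, which proves the claim. Assume (1) from now on.

**The search returns $r\le10L^*$.** Let $A_i$ consist of $Q\cap R\cap P_i^*$ and the representatives of all groups that meet $P_i^*$. Every point of $A_i$ is within $4L^*$ of a point of $P_i^*$. Hence the largest diameter $D$ of the sets $A_i$ satisfies
$$D\le4L^*+2L^*+4L^*=10L^*.$$
A point of $Q$ outside all the $A_i$ either represents a group contained in $\mathcal Z^*$ or belongs to $R\cap\mathcal Z^*$. By (1),
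$$w\Big(Q\setminus\bigcup_iA_i\Big)\le|\mathcal Z^*\setminus R|+\hat w(\mathcal Z^*)\le(1+\epsilon/2)z.$$
By Lemma A.1, Greedy succeeds at every value that is at least $D$. Moreover, $D$ occurs in the sorted list. Every larger value thus has a succeeding predecessor, so the search returns $r\le D$.

**Few points are uncovered.** Let $C$ and $W$ be the centers and the final set of Greedy$(r)$. All points of $Q\setminus W$ are within $2r\le20L^*$ of $C$. Therefore $W$ contains $Q\cap R\cap Y_C$. It also contains the representative of each group that meets $Y_C$, since that representative is farther than $24L^*-4L^*$ from $C$. Using (1) again,
$$|Y_C|\le|Y_C\setminus R|+\hat w(Y_C)+\epsilon z/2\le w(W)+\epsilon z/2\le(1+\epsilon)z.$$

**Running time.** Greedy stores $w(B(c,W,r))$ for each $c\in Q$. These values take $O(|Q|^2)$ time to initialize and $O(|Q|)$ time to correct whenever a point leaves $W$. A run therefore takes $O(|Q|^2+k|Q|)=O((g+m)^2)$ time. Since $Q\subseteq P$, the search makes $O(\log n)$ runs, and sorting the distances takes $O(|Q|^2\log n)$ time. $\square$

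## B. The Dynamic $(k,z)$-center Algorithm

### B.1. The Approximation Analysis

*Proof of Invariant 3.3.* If $2^j$ divides $t$, then after update $t$ the set $\mathcal U_j$ is the set passed down by layer $j$, which has at most $3\cdot2^j$ points. Any other update adds at most one point to $\mathcal U_j$, because its rebuild only rearranges points within $\mathcal U_j$. Hence
$$|\mathcal U_j|\le3\cdot2^j+(t\bmod2^j)\le4\cdot2^j.$$
The input of Peel$(U,j)$ is exactly the set $\mathcal U_{j+1}$ at the end of that update, so $|U|\le8\cdot2^j$. $\square$

*Proof of Lemma 3.4.* Layers with $2^j>t$ are empty. Every other layer $j$ was last built at the fixed time $2^j\lfloor t/2^j\rfloor$, with fresh randomness. By Invariant 3.3, Lemma 3.1 applies to that call conditionally on any earlier history. So all these calls are good with probability at least $1-\sum_{j\ge0}2^{-j-5}=15/16$. Assume that they are.

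Consider a nonempty layer $j$ with $2^j>z$, and let $U,S,F$ be the sets in the call that built it. Of the $3\cdot2^j$ points of $F$, fewer than $2^j$ have since been deleted, and at most $z<2^j$ are outliers of the optimal solution for $P_t$. At least $2^j$ points of $F$ thus lie in the current optimal clusters, and some cluster $P_i^*$ contains at least $2^j/k$ of them.

Take $x\in F\cap P_i^*$. The ball $B(x,U,2L^*)$ contains $F\cap P_i^*$, so it is heavy and meets $S$. Since $F$ consists of the points farthest from $S$,
$$\delta(y,S)\le\delta(x,S)\le2L^*\qquad\text{for all }y\in U\setminus F.$$
Each group of the layer was therefore created inside a ball of radius $2L^*$. It has only lost points since then, so its diameter is at most $4L^*$. $\square$

### B.2. Update Time Analysis

*Proof of Lemma 3.5.* Say that a call Peel$(U,j)$ is *active* if it passes step 1. An active call at time $t$ requires $|P_t|>3\cdot2^j$, and hence
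$$|P_{t'}|>2^j\qquad\text{whenever }|t'-t|<2^j.\tag{2}$$
Its groups are discarded at time $t+2^j$. By (2), layer $j$ has groups only while $2^j<n$, so the number of groups is at most $\sum_{j:\,2^j<n}s_j=O(k\log^2n)$.

By Lemma 3.1 and Invariant 3.3, an active call costs $O(2^js_j)$, including the later work of emptying its groups. Charge $O(s_j)$ to each of the updates $t-2^j+1,\dots,t$. An update $t'$ is charged at most once for each $j$, and by (2) only when $2^j<|P_{t'}|$. Its total charge is therefore $O(k\log^2|P_{t'}|)$.

An inactive call takes constant time, so the remaining work in an update is $O(h+1)$. Over $T$ updates, the values $h+1$ sum to $\sum_{j\ge0}\lfloor T/2^j\rfloor\le2T$. $\square$

### B.3. Proof of Theorem 1.1

Lemma 3.5 gives the update time. At a query, Invariant 3.3 and the choice of $\ell$ give $|R|\le4\cdot2^\ell\le\max\{8z,4\}$. By Lemma 3.4, the groups passed to Algorithm 2 have diameter at most $4L^*$, except with probability at most $1/16$. The query uses fresh randomness, so Theorem 3.2 gives the approximation guarantee with total failure probability at most $1/8$.

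To build $Q$, scan the buffer and the $O(k\log^2n)$ group arrays of the layers with $2^j<n$, reading their sizes and taking the representatives. The residue $R$ need not be listed in order to sample from it. Choose one of its nonempty arrays with probability proportional to its size, and then choose a uniform entry. With prefix sums, each draw takes $O(\log n)$ time.

Finally, $g=O(k\log^2n)$ and $m=O(k\epsilon^{-2}\log n)$. By Theorem 3.2, the query takes
$$O\big(k\log^2n+(g+m)^2\log n\big)=O(k^2\log^5n+k^2\epsilon^{-4}\log^3n)$$
time. $\square$
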